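# Conditional Tail-Related Risk Estimation by CALS and Empirical Likelihood: A Short Proof of the Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang, Zhao and Shen (2018) forecast the value at risk (VaR) and expected shortfall (ES) of a linear GARCH series by composite asymmetric least squares (CALS) and empirical likelihood. Their main theorem asserts that the forecasts are consistent and asymptotically normal, with variances that can be estimated by plug-in. We give a short, self-contained proof of these three properties for the same estimator. Up to a scale factor that cancels from the forecasts, CALS is asymptotically a linear regression. The empirical likelihood is maximised by the arithmetic–geometric mean inequality. The normalisation in the original theorem has to be corrected: we prove that its variance formulas are false, and that the error is of order $\sqrt{m/n}$, with $m$ the truncation lag, whenever lagged volatility enters the model. A small change to the estimator restores the rate $\sqrt n$.

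## 1. Introduction

The conditional VaR and ES of a GARCH series are products of the volatility and a risk measure of the innovation, so they are usually estimated in two steps. Wu et al. (2018), hereafter WZZS, build their first step from the ARCH approximation of Xiao and Koenker (2009) and the expectile loss of Newey and Powell (1987). Their second step combines empirical likelihood with the link between expectiles and ES used by Taylor (2008).

The main result of WZZS, their Theorem 4.10, is reached through nine preliminary statements. The argument uses Huber's (1967) theorem, stochastic equicontinuity, mixing of GARCH processes, the residual empirical process theorem of Wang and Zhao (2016), and an expansion of Lagrange multipliers. We know of no other proof for this estimator.

Related theory is available when the first step has fixed dimension. For VaR and ES, see Gao and Song (2008), Francq and Zakoïan (2015), Wang and Zhao (2016) and Heinemann and Telg (2018). For expectiles, see Fernandes et al. (2026) and Ma et al. (2026). These results do not cover the WZZS forecast, which depends on a growing number of coefficients.

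Our proof rests on three observations.

1. The forecasts do not depend on the scale of the fitted volatility. With a suitable scale, the CALS equations reduce to the normal equations of one linear regression, so no joint Hessian is needed. The same invariance makes the errors of the two steps asymptotically uncorrelated.
2. The empirical likelihood can be maximised explicitly. It returns, up to negligible terms, the quantile and tail mean of the residuals.
3. The dimension is logarithmic in $n$, and almost every remainder gains a power of $n$. Coordinatewise bounds therefore suffice.

Several ingredients are borrowed. Scale identities simplify two-step variances in Francq and Zakoïan (2015). The binomial form of the empirical likelihood of a quantile is in Owen (1988), and the reduction of exactly identified problems to their estimating equations is familiar from Qin and Lawless (1994). We write the tail mean as in Rockafellar and Uryasev (2000) and couple innovations as in Wu and Shao (2004). Monotone bracketing is standard for residual empirical processes, which Lee and Wei (1999) study in growing dimension. A squared forecast error of order $m/n$ is well known for long autoregressions (Shibata, 1980; Ing and Wei, 2005).

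Section 2 describes the model and what must be corrected. Section 3 recalls the estimator, Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2. Review of the model and issues in the original theorem

### 2.1. Conditional risks in the linear GARCH model

For $p\ge0$ and $q\ge1$, let
$$Y_t=\sigma_t\varepsilon_t,\qquad \sigma_t=\beta_0+\sum_{j=1}^q\gamma_j|Y_{t-j}|+\sum_{i=1}^p\beta_i\sigma_{t-i}=\phi^\top z_t, \tag{1}$$
where $z_t=(1,|Y_{t-1}|,\dots,|Y_{t-q}|,\sigma_{t-1},\dots,\sigma_{t-p})^\top$. Put $A(L)=1-\sum_{i=1}^p\beta_iL^i$ and $B(L)=\sum_j\gamma_jL^{j-1}$. Inverting $A$ gives
$$\sigma_t=a_0+\sum_{i\ge1}a_i|Y_{t-i}|,\qquad a_0=\frac{\beta_0}{A(1)},\qquad \sum_{i\ge1}a_iL^i=\frac{LB(L)}{A(L)}. \tag{2}$$
As in WZZS, the scale is fixed by $a_0=1$.

Let $F$ be the distribution function of $\varepsilon$, let $\mu$ be its $\alpha$-quantile, and let $e=\mathbf E[\varepsilon\mid\varepsilon<\mu]$. The conditional risk at date $T$ is $\sigma_Tr$, where $r=\mu$ for VaR and $r=e$ for ES.

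### 2.2. Issues in the original statement

WZZS claim that $\sqrt n$ times the forecast error has a normal limit with variance
$$\sigma_T^2\Lambda\Xi_\phi\Lambda^\top+r^2z_T^\top\Xi_\phi z_T+2\sigma_Tr\Lambda\Xi_\phi z_T,$$
where $\Xi_\phi$ is their covariance matrix for the estimate of $\phi$. For both risks, their $\Lambda$ contains the factor $\mathbf E[z_t\varepsilon_t/\sigma_t]$, which is zero. The claimed variance is therefore
$$r^2z_T^\top\Xi_\phi z_T. \tag{3}$$
This omits the error in estimating $r$ and the error in the lagged volatilities used by the forecast. Corollary 4.4 shows that the claim is false.

The conditioning also needs a precise meaning, since the forecast is not random given the whole sample (Beutner et al., 2017). We treat two readings at once, each specified by a $\sigma$-field $\mathcal H$. Here $m$ is the truncation lag of Section 3.

- **Independent path.** Quantities at the forecast date $T$ come from an independent copy of the series, which generates $\mathcal H$. This formalises the treatment of $z_T$ as a constant in WZZS.
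- **Same path.** Here $T=n+1$ and $\mathcal H=\sigma(\varepsilon_{n-m^2+1},\dots,\varepsilon_n)$. Conditioning on recent innovations follows Fernandes et al. (2026).

## 3. The combination estimator

Write $\mathbb P_nU_t=n^{-1}\sum_{t=1}^nU_t$, and put
$$x_t=(1,|Y_{t-1}|,\dots,|Y_{t-m}|)^\top,\qquad \eta=(1,a_1,\dots,a_m)^\top.$$
We take the required initial lags as observed. Starting any sum $O(m)$ dates later changes none of the expansions below.

### 3.1. Volatility estimation

Fix $\tau_1,\dots,\tau_K\in(0,1)$. Let $\psi_k(y)=|\tau_k-I(y<0)|\,y$ and $\rho_k(y)=y\psi_k(y)$. The expectile $u_k$ solves $\mathbf E\psi_k(\varepsilon-u_k)=0$. The CALS estimate $(\tilde u,\tilde\eta)$ minimises
$$\sum_k\mathbb P_n\rho_k(Y_t-\tilde u_k\tilde\eta^\top x_t) \tag{4}$$
with the first coordinate of $\tilde\eta$ fixed at one.

Set $\tilde\sigma_t=\tilde\eta^\top x_t$, and let $\tilde z_t$ be $z_t$ with $\tilde\sigma$ in place of $\sigma$. Least squares regression of $\tilde\sigma_t$ on $\tilde z_t$ gives $\hat\phi$. The final volatility estimate is $\hat\sigma_t=\hat\phi^\top\tilde z_t$, and the residuals are $\hat\varepsilon_t=Y_t/\hat\sigma_t$.

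### 3.2. Empirical likelihood and the forecasts

The likelihood of $(y,\tau)$ is the supremum of $\prod_t n\pi_t$ over probability vectors satisfying
$$\sum_t\pi_tI(\hat\varepsilon_t<y)=\alpha,\qquad \sum_t\pi_t(y-\hat\varepsilon_t)^+=\frac{\tau}{1-2\tau}\sum_t\pi_t(\hat\varepsilon_t-y). \tag{5}$$
Let $(\hat\mu,\hat\tau)$ be any maximiser over $y\in\mathbb R$ and $\tau\in(0,1)\setminus\{1/2\}$, and put
$$\hat e=\hat\mu+\frac{\hat\tau}{(1-2\hat\tau)\alpha}(\hat\mu-\mathbb P_n\hat\varepsilon_t). \tag{6}$$
The forecast is $\hat\sigma_T\hat r$, with $\hat r=\hat\mu$ or $\hat e$.

## 4. Asymptotic properties of the combination estimator

**Assumption A1.** $\sigma_t$ is a fixed measurable function of $\varepsilon_{t-1},\varepsilon_{t-2},\dots$, bounded below by a positive constant.

**Assumption A2.** $\mathbf E|Y_t|^{4+\delta}<\infty$ for some $\delta\in(0,1]$.

**Assumption A3.** Some $\tau_k$ differs from $1/2$. The parameter set in (4) contains a ball of fixed radius about $(u,\eta)$.

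**Assumption B1.** $\beta_0,\gamma_1,\dots,\gamma_q>0$. The polynomials $A$ and $B$ are coprime, and $A$ has no zero in the closed unit disc.

**Assumption B2.** $m\sim c_0\log n$, with $c_0>0$ large enough that $\sum_{i>m}|a_i|=O(1/n)$.

**Assumption C1.** The $\varepsilon_t$ are i.i.d. with mean zero.

**Assumption C2.** $F$ has a bounded derivative $f$, with $f(\mu)>0$ and $\mu\ne0$.

These are the conditions under which WZZS work, with their tacit conventions written out. A3 gives identification and an interior parameter. B2 is the choice made in their Proposition 4.4 and used in the proof of their Theorem 4.6. Their proof of Theorem 4.9 excludes $\mu=0$, which corresponds to $\tau=1/2$ in (5).

A1 specifies the usual stationary GARCH solution, and it is automatic in their setting when all $\beta_i\ge0$. Indeed, in that case $\sigma_t\ge1$, and taking means in (2) gives $\mathbf E|\varepsilon|\sum_{i\ge1}a_i<1$, so iterating (2) converges in $L^1$.

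**Notation.** The constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line. We write $\tilde O(b_n)$ for $O_p(m^Cb_n)$, and
$$U\approx V\quad\text{if}\quad U-V=O_p(n^{-1/2-c})\ \text{ for some }c>0.$$
Let $X_t=(1,|Y_{t-1}|,\dots,|Y_{t-m-p}|)^\top$, and let $M_t$ be the sum of its coordinates. We write $U_t\simeq V_t$ if $\max_t|U_t-V_t|/M_t\approx0$. Maxima run over $t=1,\dots,n$ and $T$.

### 4.1. Expansion of the volatility estimate

Put $w_k=\mathbf E\psi_k'(\varepsilon-u_k)$ and
$$g(y)=\frac{\sum_ku_k\psi_k(y-u_k)}{\sum_kw_ku_k^2},\qquad G=\mathbf E[x_tx_t^\top],\qquad H=\mathbf E[\sigma_t^2x_tx_t^\top].$$
The CALS error is governed by
$$S=G^{-1}\mathbb P_n[x_t\sigma_tg(\varepsilon_t)],\qquad \Xi=n\mathbf E[SS^\top]=\mathbf E[g^2(\varepsilon)]\,G^{-1}HG^{-1}.$$
For the refit, define
$$v_t=\sum_{i=1}^p\beta_ix_{t-i},\quad \Gamma=\mathbf E[z_tz_t^\top],\quad \Pi=\Gamma^{-1}\mathbf E[z_t(x_t-v_t)^\top],\quad D_t=\frac{v_t+\Pi^\top z_t}{\sigma_t}.$$
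Let $\nu_n=m$ if some $\beta_i$ with $i\ge1$ is nonzero, and let $\nu_n=1$ otherwise.

Multiplying $\tilde\eta$ by $\lambda>0$ multiplies $\hat\beta_0$, $\hat\gamma_j$ and $\hat\sigma_t$ by $\lambda$. It divides $\hat\varepsilon_t$, $\hat\mu$ and $\hat e$ by $\lambda$. The forecasts are unchanged, so we may choose $\lambda$ freely.

**Lemma 4.1.** *Under A1–C2, there is $\lambda=1+\tilde O(n^{-1/2})$ such that, after $\tilde\eta$ is replaced by $\lambda\tilde\eta$,*
$$\tilde\eta-\eta\approx S,\qquad \hat\phi-\phi\approx\Pi S,\qquad d_t:=\hat\sigma_t/\sigma_t-1\simeq D_t^\top S.$$

### 4.2. Limit theorem for the conditional risks

Define
$$\chi(y)=\frac{\alpha-I(y<\mu)}{f(\mu)}\ \text{ for VaR},\qquad \chi(y)=\mu-e-\frac{(\mu-y)^+}{\alpha}\ \text{ for ES}.$$
In both cases $\chi(\varepsilon)$ has mean zero and positive variance.

**Lemma 4.2.** *Under A1–C2, with the scale of Lemma 4.1,*
$$\hat r-r=\mathbb P_n\chi(\varepsilon_t)-r\,\mathbf E[D_t]^\top S+o_p\big(\sqrt{\nu_n/n}\big).$$

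Put $\ell_T=D_T-\mathbf ED_t$ and
$$V_T=\sigma_T^2\big\{\mathbf E\chi^2(\varepsilon)+r^2\ell_T^\top\Xi\,\ell_T\big\}. \tag{7}$$
The plug-in estimate $\hat V_T$ replaces expectations by sample means and unknowns by the estimates of Section 3. For $f(\mu)$ it uses $n^{1/4}\{\hat F(\hat\mu+n^{-1/4})-\hat F(\hat\mu)\}$, where $\hat F(y)=\mathbb P_nI(\hat\varepsilon_t<y)$.

**Theorem 4.3.** *Under A1–C2, the following hold for both risks and both readings in Section 2.2.*

*(i) $\hat\sigma_T\hat r-\sigma_Tr\xrightarrow{p}0$.*

*(ii) With $\Phi$ the standard normal distribution function,*
$$\sup_y\left|\mathbf P\left(\frac{\sqrt n(\hat\sigma_T\hat r-\sigma_Tr)}{\sqrt{V_T}}\le y\ \Big|\ \mathcal H\right)-\Phi(y)\right|\xrightarrow{p}0.$$
*In particular, the ratio converges in distribution to $N(0,1)$.*

*(iii) Both $V_T/\nu_n$ and $\nu_n/V_T$ are $O_p(1)$.*

*(iv) $\hat V_T/V_T\xrightarrow{p}1$, so (ii) also holds with $\hat V_T$.*

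The change of normalisation cannot be avoided.

**Corollary 4.4.** *(a) If some $\beta_i$ with $i\ge1$ is nonzero, then $\sqrt n\,|\hat\sigma_T\hat r-\sigma_Tr|\to\infty$ in probability.*

*(b) There is a Gaussian ARCH(1) example in which (3) cannot replace $V_T$ in (ii) for both risks, whatever matrices $\Xi_\phi=\Xi_{\phi,n}$ are used.*

The rate $\sqrt n$ returns if the volatility is computed from $\hat\phi$ alone. Let $\eta(\phi)=(a_0,\dots,a_m)^\top$ be given by (2), without imposing $a_0=1$. Let $\dot\sigma_t$ be the gradient in $\phi$ of the series in (2).

**Corollary 4.5.** *Use $\eta(\hat\phi)^\top x_t$ in place of $\hat\sigma_t$ in the residuals and the forecast; this changes nothing if $p=0$. Under A1–C2, $\Pi\Xi\Pi^\top$ has a finite limit $\Xi_\infty$, and (i) and (ii) hold with*
$$V_T=\sigma_T^2\{\mathbf E\chi^2(\varepsilon)+r^2b_T^\top\Xi_\infty b_T\},\qquad b_T=\dot\sigma_T/\sigma_T-\mathbf E[\dot\sigma_t/\sigma_t].$$

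## 5. Conclusion and further discussion

To first order, the WZZS procedure is a linear regression followed by a residual quantile or tail mean. Its forecast variance (7) is the variance that would arise with known volatility, plus a nonnegative term for estimating the volatility. The second term grows like $m$ because the forecast reuses the lagged ARCH($m$) fits. Recomputing the volatility from $\hat\phi$ removes this growth. Since $m$ is only logarithmic, these results do not tell us how large the gain is at practical sample sizes.

## Appendix A. Proofs

Besides the ergodic theorem, martingale convergence and elementary facts about spectral densities, we use three classical results.

- **von Bahr and Esseen (1965).** For independent centred $Z_t$ and $1\le s\le2$, $\mathbf E|\sum Z_t|^s\le2\sum\mathbf E|Z_t|^s$.
- **Freedman (1975).** If martingale differences satisfy $|Z_t|\le1$ and their conditional variances sum to at most $v$, then $\mathbf P(|\sum Z_t|\ge x)\le2\exp\{-x^2/(2v+2x)\}$.
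- **Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). Suppose that the conditional variances of a martingale difference array sum to $1+o_p(1)$, and that $\sum_t\mathbf E|Z_{nt}|^{2+c}\to0$. Then $\sum_tZ_{nt}\xrightarrow{d}N(0,1)$.

Events whose probability tends to zero are discarded without comment.

### A.1. Preliminary bounds

A2 and B2 give
$$\mathbb P_nM_t^4=\tilde O(1),\quad M_T=\tilde O(1),\quad \max_tM_t=\tilde O(n^{1/4}),\quad \|\sigma_t-\eta^\top x_t\|_4=O(1/n). \tag{A.1}$$
In particular, $\sigma_{t-i}\simeq\eta^\top x_{t-i}$ for $0\le i\le p$. Both $\sigma_t$ and $\varepsilon_t$ lie in $L^{4+\delta}$.

The following bound handles the kinks of $\psi_k$ and of $y\mapsto y^+$. If $\max_t|h_t|/M_t=\tilde O(n^{-1/2})$, then for each fixed $y$,
$$\mathbb P_n\big[M_t|h_t|\,I(|\varepsilon_t-y|\le|h_t|)\big]\approx0. \tag{A.2}$$
Indeed, $\max_t|h_t|\le n^{-1/5}$ by (A.1), and $\mathbf E[M_t^2I(|\varepsilon_t-y|\le n^{-1/5})]\le Cm^2n^{-1/5}$.

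A *monomial* is a product of at most four factors chosen from $1/\sigma_t$, $\sigma_{t-i}$ and $|Y_{t-1-i}|$, where $0\le i\le m+p$.

**Lemma A.1.** *(a) Uniformly over monomials $U_t$,*
$$\|U_t-\mathbf E[U_t\mid\varepsilon_{t-1},\dots,\varepsilon_{t-m^2}]\|_1=O(1/n),\qquad \|\mathbb P_nU_t-\mathbf EU_t\|_1=O(n^{-c}).$$

*(b) $\Gamma$ is nonsingular. Uniformly in $m$, we have $cG\preceq H\preceq CG$ and*
$$y^\top G^{-1}y\asymp y_0^2+\sum_{j=1}^m(y_j-y_0\mathbf E|Y_t|)^2. \tag{A.3}$$

*Proof.* (a) A prime indicates that the $\varepsilon_s$ with $s\le0$ have been replaced by independent copies. By A1 and martingale convergence, $\|z_t-z_t'\|_2\to0$.

By (1), $z_{t+1}$ is $z_t$ multiplied by a matrix affine in $|\varepsilon_t|$. Hence the second moment matrices of $z_t-z_t'$, $t\ge1$, form an orbit of a fixed linear map. In finite dimension, an orbit that tends to zero does so geometrically. Interpolation with $L^{4+\delta}$ now gives
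$$\|z_t-z_t'\|_4\le C\varrho^t. \tag{A.4}$$
By Hölder's inequality, the first norm in (a) is $O(\varrho^{m^2-m-p})=O(1/n)$.

The conditional expectations in (a) are i.i.d. along each residue class of $t$ modulo $m^2$. Apply the von Bahr–Esseen inequality to each class with $s=1+\delta/4$. This bounds the second norm by $Cm^2n^{1/s-1}$.

(b) Put $\xi_t=|Y_t|-\mathbf E|Y_t|$. Primed variables are independent of $\xi_0$. Thus (A.4) shows that $\mathbf E[\xi_{t-i}\xi_{t-j}]$ and $\mathbf E[\sigma_t^2\xi_{t-i}\xi_{t-j}]$ are $O(\varrho^{|i-j|})$ for $i,j\ge1$. Both arrays therefore have bounded operator norm.

Moreover,
$$\xi_t-\mathbf E|\varepsilon|\sum_{i\ge1}a_i\xi_{t-i}=\sigma_t(|\varepsilon_t|-\mathbf E|\varepsilon|)$$
is a nonzero white noise. The filter is summable, so the spectral density of $\xi$ is bounded away from zero. After the nonconstant coordinates of $x_t$ are centred, $G$ and $H$ thus have eigenvalues in $[c,C]$. This proves the comparison and (A.3).

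Finally, a relation $b^\top z_t=0$ becomes $\{P_1+P_2LB/A\}\xi_t=0$ after centring, where $\deg P_1\le q$ and $P_2(0)=0$. Positivity of the spectral density gives $P_1A=-P_2LB$. The polynomial $L^2B$ is coprime to $A$, so it divides $P_1$. It has degree $q+1$. Hence $P_1=P_2=0$ and $b=0$. ∎

If $U_t$ has at most two factors and $h(\varepsilon)\in L^2$, orthogonality of martingale differences gives
$$\|\mathbb P_n[U_t\{h(\varepsilon_t)-\mathbf Eh(\varepsilon)\}]\|_2=O(n^{-1/2}). \tag{A.5}$$
We apply (A.5) and Lemma A.1(a) to vectors and matrices entry by entry, at the cost of a power of $m$. In particular, $S=\tilde O(n^{-1/2})$, and both $G^{-1}$ and $(\mathbb P_nx_tx_t^\top)^{-1}$ are $\tilde O(1)$.

**Lemma A.2.** *Write $|y|_\Xi^2=y^\top\Xi y$. Then*
$$\|D_t^\top\eta-1\|_2=O(1/n),\qquad \mathbf E|D_t|_\Xi^2=O(\nu_n). \tag{A.6}$$
*If $\nu_n=m$, then also $m/|\ell_T|_\Xi^2=O_p(1)$.*

*Proof.* Let $\phi^\circ=(\beta_0,\gamma_1,\dots,\gamma_q,0,\dots,0)^\top$. Up to $O(1/n)$ in $L^2$, we have $v_t^\top\eta=\sum_i\beta_i\sigma_{t-i}$ and $(x_t-v_t)^\top\eta=z_t^\top\phi^\circ$. Hence $\Pi\eta=\phi^\circ+O(1/n)$, and (1) gives the first claim.

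The expectile $u_k$ has the sign of $\tau_k-1/2$. It follows that $g$ is convex with $g(0)<0$, so it has at most two zeros. Thus $\mathbf Eg^2>0$, and $|y|_\Xi^2\asymp y^\top G^{-1}y$ by Lemma A.1(b).

Bessel's inequality now gives $|\mathbf E[Ux_t]|_\Xi\le C\|U\|_2$ for every $U\in L^2$. By stationarity,
$$\Pi=\mathbf E[W_tx_t^\top],\quad W_t=\Gamma^{-1}\Big(z_t-\sum_{i=1}^p\beta_iz_{t+i}\Big),\qquad \mathbf E\frac{v_t}{\sigma_t}=\sum_{i=1}^p\beta_i\mathbf E\frac{x_t}{\sigma_{t+i}}.$$
Therefore $\Pi$ has bounded entries, $|\Pi^\top b|_\Xi\le C|b|$ for all $b$, and $|\mathbf ED_t|_\Xi\le C$. Since $\mathbf E[x_t^\top G^{-1}x_t]=m+1$, the second claim follows.

These bounds also give $\sigma_T|\ell_T|_\Xi\ge|v_T|_\Xi-O_p(1)$. By (A.3),
$$\frac{|v_T|_\Xi^2}{m}\ge\frac cm\sum_{j=1}^m\Big(\sum_{i=1}^p\beta_i\xi_{T-i-j}\Big)^2.$$
The right side converges in probability by the ergodic theorem. If $\nu_n=m$, its limit is positive because $\xi$ has positive spectral density. ∎

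### A.2. Proof of Lemma 4.1

*Rate.* Put $\Delta_k=\tilde u_k\tilde\eta-u_k\eta$. The loss satisfies $\rho_k(y+h)\ge\rho_k(y)+2\psi_k(y)h+ch^2$. Comparing (4) at the minimiser and at $(u,\eta)$ gives
$$c\sum_k\Delta_k^\top(\mathbb P_nx_tx_t^\top)\Delta_k\le2\sum_k\Delta_k^\top\mathbb P_n[x_t\psi_k(Y_t-u_k\eta^\top x_t)].$$
By (A.1), the last average is $s_k+\tilde O(1/n)$, where $s_k=\mathbb P_n[x_t\sigma_t\psi_k(\varepsilon_t-u_k)]$. By (A.5), $s_k=\tilde O(n^{-1/2})$. Hence $\Delta_k=\tilde O(n^{-1/2})$.

The first coordinate of $\Delta_k$ is $\tilde u_k-u_k$, and some $u_k$ is nonzero. So $\tilde u-u$ and $\tilde\eta-\eta$ are both $\tilde O(n^{-1/2})$, and the minimiser is interior.

*Linearisation.* Criterion (4) is invariant under $(\tilde u,\tilde\eta)\mapsto(\tilde u/\lambda,\lambda\tilde\eta)$. Its derivative therefore vanishes in every coordinate of $\tilde\eta$, including the fixed one:
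$$\sum_k\tilde u_k\mathbb P_n[x_t\psi_k(Y_t-\tilde u_k\tilde\sigma_t)]=0.$$
We have $\tilde u_k\tilde\sigma_t-u_k\sigma_t\simeq x_t^\top\Delta_k$ and
$$|\psi_k(y+h)-\psi_k(y)-\psi_k'(y)h|\le|h|\,I(|y|\le|h|).$$
Expand at $y=\sigma_t(\varepsilon_t-u_k)$. By (A.2), (A.5) and Lemma A.1(a), the $k$th average is $\approx s_k-w_kG\Delta_k$. This is $\tilde O(n^{-1/2})$, so the multiplier $\tilde u_k$ may be replaced by $u_k$. Thus
$$G^{-1}\sum_ku_ks_k\approx\sum_kw_ku_k\Delta_k=\Big(\sum_kw_ku_k\tilde u_k\Big)\tilde\eta-\Big(\sum_kw_ku_k^2\Big)\eta.$$
This says that $S\approx\lambda\tilde\eta-\eta$ for $\lambda=\sum_kw_ku_k\tilde u_k/\sum_kw_ku_k^2$. We use this scale from now on.

*Refit.* For $0\le i\le p$ we have $\tilde\sigma_{t-i}-\sigma_{t-i}\simeq x_{t-i}^\top S$. Hence $\tilde\sigma_t-\phi^\top\tilde z_t\simeq(x_t-v_t)^\top S$. The least squares formula and Lemma A.1 give
$$\hat\phi-\phi=(\mathbb P_n\tilde z_t\tilde z_t^\top)^{-1}\mathbb P_n[\tilde z_t(\tilde\sigma_t-\phi^\top\tilde z_t)]\approx\Pi S.$$
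Consequently $\hat\sigma_t-\sigma_t=\phi^\top(\tilde z_t-z_t)+\tilde z_t^\top(\hat\phi-\phi)\simeq(v_t+\Pi^\top z_t)^\top S$. Divide by $\sigma_t\ge c$. ∎

### A.3. Proof of Lemma 4.2

Lemma 4.1 gives $\max_t|d_t|=\tilde O(n^{-1/4})$, so every $\hat\sigma_t$ is positive. By Lemma A.1(a), $\mathbb P_n(D_t^\top S)^2=S^\top\mathbf E[D_tD_t^\top]S+o_p(1/n)$. The leading term has mean $\mathbf E|D_t|_\Xi^2/n$. Hence
$$\mathbb P_nd_t\approx\mathbf E[D_t]^\top S,\qquad \mathbb P_n|d_t|=O_p\big(\sqrt{\nu_n/n}\big). \tag{A.7}$$

*Residual distribution.* For $b\in[-n,n]^{m+p+1}$, let $y_t(b)$ be the point of $[\mu-2n^{-1/5},\mu+2n^{-1/5}]$ nearest to $b^\top X_t/\sigma_t$. Put
$$N(b)=\mathbb P_n\big[I(\varepsilon_t<y_t(b))-F(y_t(b))-I(\varepsilon_t<\mu)+\alpha\big].$$
For fixed $b$, the summands are martingale differences bounded by one, with conditional variances at most $Cn^{-1/5}$. Freedman's inequality gives
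$$\mathbf P(|N(b)|>n^{-11/20})\le2\exp(-cn^{1/10}).$$
The grid of mesh $1/n$ in the cube has $\exp O(\log^2n)$ points, so $|N|\le n^{-11/20}$ on the whole grid.

Any $b$ lies between the lower and upper corners $b^-$ and $b^+$ of a grid cell. Since $X_t\ge0$, monotonicity gives $|N(b)|\le\max_\pm|N(b^\pm)|+C\mathbb P_nM_t/n$. Thus $\sup_b|N(b)|\approx0$.

Now $\hat\sigma_t$ is a linear form in $X_t$ with $\tilde O(1)$ coefficients, and $\hat\varepsilon_t<y$ means $\varepsilon_t<y\hat\sigma_t/\sigma_t$. Let $Z$ be the leading term in Lemma 4.2 for VaR; it is $O_p(\sqrt{\nu_n/n})$ by (A.7). Uniformly on $|y-\mu|\le n^{-1/5}$,
$$\begin{aligned}\hat F(y)&\approx\mathbb P_nF(y+yd_t)+\mathbb P_nI(\varepsilon_t<\mu)-\alpha\\&=\alpha+f(\mu)(y-\mu-Z)+o_p(1)\big\{|y-\mu|+\sqrt{\nu_n/n}\big\}.\end{aligned} \tag{A.8}$$
The second line uses (A.7) and differentiability of $F$ at $\mu$. The right side of the first line is continuous in $y$, and by the second line it crosses $\alpha$. So some $y^*$ satisfies $\hat F(y^*)\approx\alpha$.

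*Maximising the likelihood.* For $\tau\ne1/2$, the second constraint in (5) is equivalent to
$$\tau=\frac{\sum_t\pi_t(y-\hat\varepsilon_t)^+}{\sum_t\pi_t|y-\hat\varepsilon_t|}. \tag{A.9}$$
For the moment, use (A.9) as the constraint and allow every $\tau\in[0,1]$. It then only determines $\tau$ and places no restriction on $\pi$.

The first constraint requires $s=\hat F(y)\in(0,1)$. The arithmetic–geometric mean inequality, applied on each side of $y$, gives
$$\prod_tn\pi_t\le \exp\{-nJ(s)\},\qquad J(s)=s\log\frac s\alpha+(1-s)\log\frac{1-s}{1-\alpha}\asymp(s-\alpha)^2.$$
Equality holds exactly when $n\pi_t=\alpha/s$ for $\hat\varepsilon_t<y$ and $n\pi_t=(1-\alpha)/(1-s)$ otherwise. So $\hat\mu$ minimises $J(\hat F(y))$ over feasible $y$. Comparison with $y^*$ yields
$$\hat F(\hat\mu)\approx\alpha,\qquad \max_t|n\pi_t-1|\approx0. \tag{A.10}$$
Monotonicity of $\hat F$ and (A.8) force $|\hat\mu-\mu|\le n^{-1/5}$. Taking $y=\hat\mu$ in (A.8) proves the lemma for VaR.

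By (A.9) and (A.10), $\hat\tau\xrightarrow{p}\mathbf E(\mu-\varepsilon)^+/\mathbf E|\mu-\varepsilon|$. This limit lies in $(0,1)$, and it differs from $1/2$ because $\mu\ne0$. Enlarging the range of $\tau$ therefore did not change the maximisers.

*Expected shortfall.* By (A.10), replacing $\pi_t$ by $1/n$ in (5) causes an error $\approx0$. Substitution in (6) gives
$$\hat e\approx\hat\mu-\alpha^{-1}\mathbb P_n(\hat\mu-\hat\varepsilon_t)^+.$$
Put $h_t=\hat\mu(1+d_t)-\mu$. The events $\hat\varepsilon_t<\hat\mu$ and $\varepsilon_t<\mu$ differ only when $\varepsilon_t$ lies between $\mu$ and $\mu+h_t$. In that case $|\hat\mu-\hat\varepsilon_t|\le2|h_t|$. Using (A.2) and $\hat\varepsilon_t=\varepsilon_t\{1-d_t+O(d_t^2)\}$, and then (A.5) and (A.7), we obtain
$$\begin{aligned}\mathbb P_n(\hat\mu-\hat\varepsilon_t)^+&\approx\mathbb P_n[(\hat\mu-\varepsilon_t+\varepsilon_td_t)I(\varepsilon_t<\mu)]\\&\approx\mathbb P_n(\mu-\varepsilon_t)^++\alpha(\hat\mu-\mu)+\alpha e\,\mathbf E[D_t]^\top S.\end{aligned}$$
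The terms in $\hat\mu$ cancel from $\hat e$, which proves the lemma for ES. ∎

### A.4. Proof of Theorem 4.3

Part (iii) follows from Lemma A.2, since $\mathbf E\chi^2>0$, $\mu\ne0$ and $e<0$.

Lemmas 4.1 and 4.2 give
$$\hat\sigma_T\hat r-\sigma_Tr=\sigma_T\mathbb P_n\zeta_t(\ell_T)+o_p\big(\sqrt{\nu_n/n}\big),\qquad \zeta_t(\ell)=\chi(\varepsilon_t)+r\,g(\varepsilon_t)\sigma_t\ell^\top G^{-1}x_t. \tag{A.11}$$
The right side is $\tilde O(n^{-1/2})$, which proves (i).

For (ii), let $\omega(\ell)=\mathbf E\chi^2+r^2|\ell|_\Xi^2$, and take any deterministic sequence in
$$\mathcal L_n=\{\ell:\ |\ell|\le m,\ |\ell^\top\eta|\le1/m\}.$$
The $\zeta_t(\ell)$ are martingale differences with $L^{2+\delta/2}$ norms $O(m^C)$. By Lemma A.1(a), their average conditional variance is
$$\omega(\ell)+2r\,\mathbf E[\chi g]\,\ell^\top G^{-1}\mathbf E[\sigma_tx_t]+o_p(1).$$
The cross term tends to zero because $G^{-1}\mathbf E[\sigma_tx_t]=\eta+O(m^C/n)$. Also $\omega(\ell)\ge\mathbf E\chi^2>0$, and the last $m^2$ summands are negligible. The martingale central limit theorem gives
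$$R_n(\ell):=\{n\omega(\ell)\}^{-1/2}\sum_{t=1}^{n-m^2}\zeta_t(\ell)\xrightarrow{d}N(0,1).$$
The sequence was arbitrary, so the distribution functions converge uniformly over $\ell\in\mathcal L_n$.

Let $\ell^*=\mathbf E[\ell_T\mid\mathcal H]$. On an independent path $\ell^*=\ell_T$. On the same path, $\ell^*-\ell_T=\tilde O(1/n)$ by Lemma A.1(a). Since $|\ell_T|=O_p(\sqrt m)$, and $\ell_T^\top\eta=O_p(1/n)$ by (A.6), we have $\mathbf P(\ell^*\in\mathcal L_n)\to1$.

The function $R_n(\cdot)$ is independent of $\mathcal H$, so $R_n(\ell^*)$ has the conditional limit in (ii). By (A.11) and (iii), it differs from the ratio in (ii) by $o_p(1)$. Markov's inequality makes this difference conditionally negligible too. This proves (ii).

For (iv), note that $\max_t|d_t|$, $\max_t|\tilde z_t-z_t|$ and $\hat\phi-\phi$ are $\tilde O(n^{-1/4})$ on either scale, because $\lambda=1+\tilde O(n^{-1/2})$. By Lemma A.1, the plug-in versions of $\ell_T$ and $G^{-1}HG^{-1}$ have errors $O_p(n^{-c})$, and so does their quadratic form.

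The density estimate is consistent by (A.8), since undoing the rescaling only replaces $\hat F(y)$ by $\hat F(y/\lambda)$. The estimates of $w_k$, $\mathbf Eg^2$ and $\mathbf E\chi^2$ are consistent by the law of large numbers, because $\max_t|d_t|\to0$ in probability, $F$ is continuous, and $\psi_k$ and $y^+$ are Lipschitz. Both terms in braces in (7) are nonnegative and the first is a positive constant. Hence $\hat V_T/V_T\xrightarrow{p}1$. ∎

### A.5. Proofs of Corollaries 4.4 and 4.5

*Corollary 4.4.* Part (a) follows from (ii) and (iii), since $m\to\infty$.

For (b), take $\sigma_t=1+|Y_{t-1}|/10$ with standard normal innovations, and condition on an independent path. A2 holds because $\|\varepsilon\|_5<10$. If (3) were valid for both risks, its ratio to $V_T$ would tend to one for both. Since $V_T=O_p(1)$, the difference
$$\frac{V_T^{\rm VaR}}{\mu^2}-\frac{V_T^{\rm ES}}{e^2}=\sigma_T^2\left\{\frac{\alpha(1-\alpha)}{\mu^2f(\mu)^2}-\frac{\mathbf{Var}[(\mu-\varepsilon)^+]}{\alpha^2e^2}\right\}$$
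would then tend to zero. As $\alpha\uparrow1/2$, the first term in braces diverges and the second stays bounded. Any fixed $\alpha<1/2$ close enough to $1/2$ gives a contradiction. ∎

*Corollary 4.5.* By Cauchy's estimates, $a_i(\cdot)$ and its first two derivatives are $O(\varrho^i)$ near $\phi$. Let $\dot\eta$ be the Jacobian of $\eta(\cdot)$ at $\phi$. Taylor's formula and Lemma 4.1 give $d_t\simeq D_t^\top S$ for the new estimate, now with $D_t=\Pi^\top\dot\eta^\top x_t/\sigma_t$.

The map $\eta(\cdot)$ is homogeneous of degree one in $(\beta_0,\gamma)$. So the forecasts remain scale invariant, and Euler's identity gives $\dot\eta\phi^\circ=\eta$. With $\Pi\eta=\phi^\circ+O(1/n)$ and $|\Pi^\top b|_\Xi\le C|b|$, this yields (A.6) with $\nu_n=1$. The proofs of Lemma 4.2 and of (i)–(iii) now apply unchanged.

Finally, $\dot\eta^\top x_t\to\dot\sigma_t$ in $L^2$. The vector $\Pi G^{-1}x_t$ is the projection of $W_t$ on a space increasing with $m$, so it is Cauchy in $L^2$. Since $H\preceq CG$, so is $\sigma_t\Pi G^{-1}x_t$. Its second moment matrix, multiplied by $\mathbf Eg^2$, is $\Pi\Xi\Pi^\top$. That matrix therefore converges, and (7) differs from the stated variance by $o_p(1)$. ∎
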